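# STAGE: Staggering Block-Wise Adam for Optimal Decentralized Fine-Tuning on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized block-wise optimization lets clients fine-tune a whole model while computing, transmitting and storing optimizer data for one of its $B$ blocks at a time. The convergence theorem for DECA, a recent method of this kind, needs bounded gradients and an assumption on the method's own trajectory, and it gives no linear speedup in the number $N$ of clients. We propose STAGE, which keeps the same resource budget but lets different clients work on different blocks in the same step.

Under smoothness and bounded variance alone, STAGE reaches $\mathbb E\|\nabla\mathcal F\|^2\le\tau^2$ in

$$
O\!\left(\frac{(B+D)L\Delta}{\tau^2}+\frac{B^2\xi^2L\Delta}{N\tau^4}\right)
$$

steps. Here $D$ is the network diameter, $L$ the smoothness constant, $\Delta$ the initial gap and $\xi^2$ the variance per block. We prove that this is optimal on every connected graph, even among randomized algorithms with unlimited memory and bandwidth. Zero-respecting methods that keep all clients on one block, as DECA does, must pay $BD$ in place of $B+D$. More generally, we determine the complexity up to universal constants for arbitrary block smoothness constants and block variances, and for every limit on the number of blocks in transit.

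## 1 Introduction

*Full-parameter fine-tuning* of a large model is often limited by the memory needed for gradients and optimizer states. Block-wise Adam [2, 3] reduces this cost by holding these states for a single block. Yuan et al. [1] brought the idea to peer-to-peer networks with DECA, in which all clients take $R$ Adam steps on a common block and gossip that block after each step.

Let $S$ be the number of stochastic gradients per client. With momentum parameters treated as constants, the main theorem of [1] (Theorem 4.5 there) bounds the average squared gradient of the active block by

$$
O\!\left(\frac{\Delta}{\gamma S}+\frac{\gamma L\xi^2}{N}+\gamma\,C_{\rm err}C_1+\frac{\gamma^2L^2(C_0+RC_1)}{1-\rho}\right). \tag{1}
$$

Here $\gamma$ is the learning rate and $1-\rho$ measures the spectral gap. The constants $C_0$ and $C_1$ grow like $\delta^2/\epsilon^2$, where $\delta$ bounds the stochastic gradients and $\epsilon$ is Adam's stability constant. The third term has leading order and does not decrease with $N$. Its constant $C_{\rm err}$ comes from an assumption about the iterates at block transitions, without which DECA can fail on a convex, noiseless problem (Proposition 4.7).

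Optimal decentralized methods are known when clients handle full vectors [4–8], but they keep model-sized auxiliary state. We ask which rate is possible with block-sized state, and show that the memory restriction costs only a constant factor. Our contributions are the following.

- **A stronger convergence theorem.** For STAGE we prove a bound with only the first two terms of (1), for the same criterion and block order. It needs no gradient bound, heterogeneity bound or transition assumption, and only the global objective must be smooth. With random block order, we bound the full gradient in terms of the individual block constants.
- **Optimality on every graph.** We prove a matching lower bound for all randomized algorithms that use block gradients. There is no logarithmic gap.
- **The cost of a common active block.** If at most $w$ blocks are in transit at a time, the optimal factor for zero-respecting methods is $B+D+BD/w$. STAGE attains it for every $w$, whereas DECA has $w=1$.

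Sec. 2 fixes the model and Sec. 3 describes STAGE. Sec. 4 states the results, Sec. 5 discusses earlier work, and Sec. 6 concludes. The proofs are in the appendices. The paper is theoretical and reports no experiments.

## 2 System Model and Preliminaries

There are $N\ge2$ clients on a known, connected, undirected graph $\mathcal G$ of diameter $D$. They share a starting point $x^0$ and a random seed, and aim to solve

$$
\min_{x\in\mathbb R^d}\ \mathcal F(x)=\frac1N\sum_{i=1}^N f_i(x).
$$

The differentiable functions $f_i$ may differ arbitrarily. The parameters are split as $x=(x_1,\dots,x_B)$ with $x_k\in\mathbb R^{d_k}$, and $d_{\max}=\max_kd_k$. We identify a vector in block $k$ with its extension by zeros. Client $i$ has a stochastic oracle $g_{i,k}(x;\zeta)$ for the block gradient $\nabla_kf_i(x)$, and each call uses a fresh independent sample $\zeta$.

Time is counted in *steps*. The following budget matches an inner iteration of DECA.

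- **Computation:** each client makes at most one oracle call per step.
- **Communication:** it then sends at most one block vector to its neighbors, who receive it before the next step.
- **Memory:** it stores its model and a constant number of block vectors. Incoming messages may be summed on arrival.

One of our lower bounds concerns a restricted class of algorithms. Translate so that $x^0=0$. A client *knows* a coordinate once that coordinate has been nonzero in an oracle answer or message it received. Following [17], an algorithm is *zero-respecting* if each client's queries and messages are supported on coordinates it knows, and the output is supported on coordinates known to some client. It has *width* $w$ if, in each step, all messages in the network lie in at most $w$ blocks. These blocks may be chosen adaptively. DECA is zero-respecting and has width one.

## 3 Our Algorithm

### 3.1 Overview

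Averaging one block across the network takes about $D$ steps. STAGE (*staggered block-wise Adam*) shares this delay among several blocks, which follow each other up a spanning tree.

Our analysis needs all gradients in a round to be evaluated at the same model. The finished updates must therefore wait until the round ends, and together they can be as large as the model. We store them along a longest branch of the tree, one per client. A tree of height $H$ needs at most $H$ pending updates to hide its delay, and that branch has exactly $H$ clients below the root.

### 3.2 Algorithm Design

Fix a breadth-first spanning tree rooted at any client, and let $H\le D$ be its height. Each round has

$$
q=\lceil H/R\rceil
$$

*slots*, and each slot processes $R$ stochastic gradients of one block. Note that $q\le H$ and $(q-1)R<H\le qR$.

---

**Algorithm 1: STAGE**

**Input:** integers $T,R\ge1$; learning rate $\eta>0$; $\alpha_1,\alpha_2\in[0,1)$; $\epsilon\in(0,\infty]$; positive block probabilities $p_1,\dots,p_B$.

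For $t=0,\dots,T-1$:

1. Select blocks $k_{t,1},\dots,k_{t,q}$.
2. For each slot $j$, set $k=k_{t,j}$ and $m_0=v_0=\hat v_0=0$. For $r=0,\dots,R-1$, the root obtains a fresh average $g_r=\frac1N\sum_i g_{i,k}(x^t;\zeta_i)$ through the tree and computes
$$
\begin{aligned}
P_r&=\operatorname{diag}\big(1+\sqrt{\hat v_r}/\epsilon\big)^{-1},&
m_{r+1}&=\alpha_1m_r+(1-\alpha_1)P_rg_r,\\
v_{r+1}&=\alpha_2v_r+(1-\alpha_2)\,g_r\odot g_r,&
\hat v_{r+1}&=v_{r+1}/(1-\alpha_2^{r+1}).
\end{aligned}
$$
3. When slot $j$ ends, store its update on the longest branch:
$$
u_j=-\frac{\eta}{p_k}\sum_{r=1}^R\frac{m_r}{1-\alpha_1^r}.
$$
4. After the last slot, retrieve and broadcast the updates. Every client obtains $x^{t+1}=x^t+\sum_ju_j$.

---

The matrix $P_r$ is Adam's preconditioner multiplied by $\epsilon$, and $\epsilon=\infty$ switches it off. As in ADOPT [11], it uses only earlier gradients and is applied before momentum. The moments are reset for each block, as in [1, 2]. DECA's consensus correction is unnecessary because all models agree at the start of each round.

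**Proposition 3.1 (Resource Consumption).** *A round of Algorithm 1 can be carried out in at most $6qR$ steps. Each client needs at most eight buffers of length $d_{\max}$ besides its model, whatever its degree. The implementation is zero-respecting and has width at most $q$.*

Appendix B gives the schedule.

## 4 Analysis

We use two assumptions.

**Assumption 4.1 (Smoothness).** We have $\mathcal F(x^0)-\inf\mathcal F\le\Delta$. The gradient $\nabla\mathcal F$ is $L$-Lipschitz, and $\nabla_k\mathcal F$ is $L_k$-Lipschitz in $x_k$, where $0<L_k\le L$.

**Assumption 4.2 (Bounded Variance).** For all $i,k,x$,

$$
\mathbb E\,g_{i,k}(x;\zeta)=\nabla_kf_i(x),\qquad \mathbb E\|g_{i,k}(x;\zeta)-\nabla_kf_i(x)\|^2\le\xi_k^2 .
$$

One can always take $L_k=L$. We call $L_k=L$, $\xi_k=\xi$ the *uniform case*; it is the case studied in [1]. Define

$$
\Lambda=\sum_kL_k,\qquad \Xi=\sum_k\sqrt{L_k}\,\xi_k,\qquad \bar L=\min\{L,\Lambda\},\qquad \kappa=\min\{R,\ 1+\delta/\epsilon\}.
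$$

Here $\delta^2$ is any uniform bound on $\mathbb E\|g_{i,k}\|^2$. **We allow $\delta=\infty$**, and we set $\kappa=1$ when $\epsilon=\infty$.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. Put $S=TqR$, so that STAGE takes at most $6S$ steps. Let $\eta\le1/K$, where*

$$
K=4R\Lambda+3(q-1)RL\ \le\ 4R\Lambda+3DL .
$$

*(a) **Cyclic order.** In the uniform case, let the slots run through $1,\dots,B$ cyclically, and put $p_k=1/B$ and $\gamma=B\eta$. Then*

$$
\frac1{Tq}\sum_{t=0}^{T-1}\sum_{j=1}^q\mathbb E\|\nabla_{k_{t,j}}\mathcal F(x^t)\|^2\le\kappa\left(\frac{2\Delta}{\gamma S}+\frac{10\gamma L\xi^2}{N}\right).
$$

*(b) **Random order.** Draw the blocks independently with probabilities $p_k=\frac12\big(L_k/\Lambda+\sqrt{L_k}\xi_k/\Xi\big)$, or $p_k=L_k/\Lambda$ if $\Xi=0$. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal F(x^t)\|^2\le\kappa\left(\frac{2\Delta}{\eta S}+\frac{20\eta\,\Xi^2}{N}\right).
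$$

Part (a) is the direct counterpart of (1). It applies whenever $\gamma\le1/\big(L(4R+3D/B)\big)$, so the graph affects only constants as long as $D\le RB$. Both parts are uniform in $\alpha_1$, $\alpha_2$ and the dimension.

For the output, draw $\hat t$ uniformly from $\{0,\dots,T-1\}$ in advance and stop at $\hat x=x^{\hat t}$. Every client then holds $\hat x$.

**Corollary 4.4.** *In Theorem 4.3(b), choose $\eta=\min\{1/K,\sqrt{N\Delta/(10\,\Xi^2S)}\}$. Then*

$$
\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le\kappa\left(\frac{2K\Delta}{S}+13\,\Xi\sqrt{\frac{\Delta}{NS}}\right).
$$

The next theorem supplies the matching lower bounds.

**Theorem 4.5.** *There is a universal $c>0$ with the following property. Fix a connected graph, the constants in Assumptions 4.1 and 4.2, and $0<\tau^2\le c\,\Delta\min_kL_k$. Let the blocks have a sufficiently large common dimension. Suppose an algorithm runs for $S$ steps and guarantees $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le\tau^2$ on every instance.*

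*(a) Even if it is randomized and has unlimited memory and message sizes,*

$$
S\ge c\left(\frac{(\Lambda+D\bar L)\Delta}{\tau^2}+\frac{\Xi^2\Delta}{N\tau^4}\right).
$$

*(b) If it is zero-respecting and has width $w$, then also $S\ge c\,D\Lambda\Delta/(w\tau^2)$.*

**Corollary 4.6.** *In the setting of Theorem 4.5, the optimal number of steps for zero-respecting algorithms of width $w$ is*

$$
\Theta\!\left(\Big(\Lambda+D\bar L+\frac{D\Lambda}{w}\Big)\frac{\Delta}{\tau^2}+\frac{\Xi^2\Delta}{N\tau^4}\right). \tag{2}
$$

*For arbitrary randomized algorithms it is (2) without the term $D\Lambda/w$. STAGE attains both bounds with a suitable $R$ and any $\epsilon\ge\delta$, including $\epsilon=\infty$. If $L\le\Lambda$, it also attains the unrestricted bound with any constant $R$ and every $\epsilon>0$.*

In the uniform case, (2) becomes

$$
\Theta\!\left(\Big(B+D+\frac{BD}{w}+\frac{B^2\xi^2}{N\tau^2}\Big)\frac{L\Delta}{\tau^2}\right).
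$$

At low noise, a common active block therefore costs a factor of order $\min\{B,D\}$. No zero-respecting change to the moment estimates can recover this factor.

The gap persists when every $f_i$ is $L$-smooth and has bounded gradients, as in [1]. Remark C.2 proves this on rings, where the usual mixing weights give $D\asymp(1-\rho)^{-1/2}$. There, width one requires the factor $B/\sqrt{1-\rho}$, while STAGE needs $B+1/\sqrt{1-\rho}$.

Finally, the transition assumption cannot simply be deleted from the theorem for DECA.

**Proposition 4.7.** *Fix DECA's parameters $R$, $\epsilon\in(0,\infty)$, $\alpha_1,\alpha_2\in[0,1)$ and $\beta_1,\beta_2\in[0,1]$. There is a convex, noiseless, lower-bounded instance satisfying Assumptions 4.1–4.3 of [1] on which, for every $\gamma>0$, the gradient norm equals the same positive constant at all iterates.*

## 5 Related Work

**Block methods.** Nonuniform coordinate sampling is due to Nesterov [13], and stochastic block methods were analyzed in [14, 25]. BAdam [2] and MISA [23] are centralized block-wise Adam methods; MISA uses importance sampling. Lemma A.2 below is an expected separable overapproximation in the sense of [15, 16]. Our proof needs neither partial separability nor a fixed matrix bounding the curvature. Block-wise gradient tracking [21, 22] handles heterogeneous clients by keeping a tracker for the whole model.

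**Decentralized methods.** Accelerated gossip gives nearly optimal rates with full vectors [4–6]. RelaySum [9] aggregates over trees. The closest predecessor of our method is Amelie SGD of Tyurin and Richtárik [7], which uses a tree and a pivot client and is optimal under global smoothness. The $B=1$ case of our rate is theirs. Tyurin [8] streams the coordinates of full gradients through trees under bandwidth constraints. Spreading optimizer state over workers is the idea of ZeRO [10].

The table translates the full-vector guarantees to our model by charging $B$ steps per full gradient or message. Steps are in units of $\Delta/\tau^2$, and $\Sigma^2=BL\sum_k\xi_k^2$.

| Method | Steps | Auxiliary memory |
|---|---|---|
| Accelerated gossip [4–6] | $\tilde O(BL/\sqrt{1-\rho})+\Sigma^2/(N\tau^2)$ | $\Theta(d)$ |
| Amelie SGD [7] | $BDL+\Sigma^2/(N\tau^2)$ | $\Theta(d)$ |
| The same, with streaming as in [8] | $BL+DL+\Sigma^2/(N\tau^2)$ | $\Theta(d)$ |
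| **STAGE** | $\Lambda+D\bar L+\Xi^2/(N\tau^2)$ | $O(d_{\max})$ |

We have $\Lambda\le BL$, and $\Xi^2\le\Sigma^2$ by Cauchy–Schwarz. Both ratios equal $B$ when $L_k=L/B$ and the variances are equal.

**Adaptivity.** Chen et al. [12] showed that client-specific preconditioners can prevent convergence. Proposition 4.7 applies this mechanism to DECA. LoDAdaC [24] combines adaptive steps with compressed communication, using full gradients.

**Lower bounds.** We use the chain function and random rotations of Carmon et al. [17], the Bernoulli oracle of Arjevani et al. [18], and the splitting of a chain between distant clients [4, 19]. Independent chains in orthogonal subspaces appear in [6, 20]; Dorn [20] also couples with an oracle that reveals columns one at a time. Our additions are the block weights that make the bounds tight and the dependence on width.

## 6 Conclusion

Block-sized memory and messages suffice for the optimal rate of decentralized optimization with block gradients, provided the clients are staggered across blocks. The guarantee is for a new algorithm, which relies on a fixed spanning tree and holds the model constant within a round. It shows that lagged Adam preconditioning preserves the optimal rate, but does not show a benefit from adaptivity. Our optimality claim on every graph is for the class defined by global smoothness. If each $f_i$ is $L$-smooth, the upper bounds still hold, but faster methods may exist on well-connected graphs.

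## References

[1] Y. Yuan, S. Li, K. Wang, Z. Sun, Z. Zhang, K. Han, J. Luo, F. Li. DECA: Decentralizing block-wise Adam for efficient LLM full-parameter fine-tuning on non-IID data. arXiv:2606.03209.

[2] Q. Luo, H. Yu, X. Li. BAdam: A memory efficient full parameter optimization method for large language models. NeurIPS, 2024.

[3] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[4] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[5] K. Yuan et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS, 2022.

[6] H. Chen, K. Wei, L. Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789.

[7] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218.

[8] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

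[9] T. Vogels et al. RelaySum for decentralized deep learning on heterogeneous data. NeurIPS, 2021.

[10] S. Rajbhandari, J. Rasley, O. Ruwase, Y. He. ZeRO: Memory optimizations toward training trillion parameter models. SC, 2020.

[11] S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. NeurIPS, 2024.

[12] X. Chen, B. Karimi, W. Zhao, P. Li. On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194.

[13] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim., 2012.

[14] C. Dang, G. Lan. Stochastic block mirror descent methods for nonsmooth and stochastic optimization. SIAM J. Optim., 2015.

[15] P. Richtárik, M. Takáč. Parallel coordinate descent methods for big data optimization. arXiv:1212.0873.

[16] Z. Qu, P. Richtárik. Coordinate descent with arbitrary sampling II: Expected separable overapproximation. arXiv:1412.8063.

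[17] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[18] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[20] Y. Dorn. The query complexity of unknown sparse gradient residuals. arXiv:2611.16638.

[21] I. Notarnicola, Y. Sun, G. Scutari, G. Notarstefano. Distributed big-data optimization via block-wise gradient tracking. arXiv:1808.07252.

[22] F. Yousefian, J. Yevale, H. Kaushik. Distributed randomized block stochastic gradient tracking method. arXiv:2110.06575.

[23] Y. Liu et al. MISA: Memory-efficient LLMs optimization with module-wise importance sampling. NeurIPS, 2025.

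[24] W. Liu et al. LoDAdaC: A unified local training-based decentralized framework with adaptive gradients and compressed communication. arXiv:2604.09970.

[25] Y. Xu, W. Yin. Block stochastic gradient iteration for convex and nonconvex optimization. arXiv:1408.2597.

# Appendix

## A Proof of Theorem 4.3

### A.1 Preliminary Lemmas

**Lemma A.1 (One slot).** *Fix $x$ and $k$. Let $G_k=\nabla_k\mathcal F(x)$, and let $s=\sum_{r=1}^Rm_r/(1-\alpha_1^r)$ be computed at $x$ as in Algorithm 1. There is a diagonal matrix $A_k$, depending on $x$, with $\kappa^{-1}I\preceq A_k\preceq I$ and*

$$
\mathbb E s=RA_kG_k,\qquad \mathbb E\|s\|^2\le2R^2\langle G_k,A_kG_k\rangle+\frac{10R\xi_k^2}{N}.
$$

*Proof.* Write $\alpha=\alpha_1$, with $0^0=1$. Unrolling the momentum gives

$$
s=\sum_{r=0}^{R-1}\omega_rP_rg_r,\qquad \omega_r=\sum_{n=r+1}^R\frac{(1-\alpha)\alpha^{n-1-r}}{1-\alpha^n}.
$$

Each bias-corrected moment is a convex combination, so $\sum_r\omega_r=R$. The term $n=1$ shows that $\omega_0\ge1$. Moreover,

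$$
\frac{1-\alpha}{1-\alpha^n}=1-\alpha+\frac{\alpha^n}{1+\alpha+\dots+\alpha^{n-1}}\le1-\alpha+\frac1n .
$$

Hence $\omega_r\le1+h_r$, where $h_r=\sum_{n=r+1}^R1/n$. Since $\sum_rh_r=R$ and $\sum_rh_r^2=\sum_{n,n'\le R}1/\max\{n,n'\}\le2R$, we get $\sum_r\omega_r^2\le5R$.

Set $A_k=\frac1R\sum_r\omega_r\mathbb EP_r\preceq I$. The matrix $P_r$ is independent of $g_r$, which gives the formula for $\mathbb Es$.

Since $P_0=I$, we have $A_k\succeq I/R$. Every coordinate of $\hat v_r$ has mean at most $\delta^2$, so Jensen's inequality gives $\mathbb EP_r\succeq(1+\delta/\epsilon)^{-1}I$. If $\epsilon=\infty$, then $A_k=I$. In all cases $A_k\succeq\kappa^{-1}I$.

For the second moment, split $s=\sum_r\omega_rP_rG_k+\sum_r\omega_rP_r(g_r-G_k)$. By Cauchy–Schwarz and $P_r^2\preceq P_r$, the first sum has second moment at most $R^2\langle G_k,A_kG_k\rangle$. The second sum consists of martingale differences, so its second moment is at most $\sum_r\omega_r^2\xi_k^2/N\le5R\xi_k^2/N$. Now use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

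**Lemma A.2 (Simultaneous updates).** *Let $(k_j,u_j)$, $j=1,\dots,q$, be i.i.d., with $u_j$ supported on block $k_j$. Put $b=\mathbb Eu_1$ and $V=\mathbb E[L_{k_1}\|u_1\|^2]<\infty$. Then*

$$
\mathbb E\,\mathcal F\Big(x+\sum_ju_j\Big)\le\mathcal F(x)+q\langle\nabla\mathcal F(x),b\rangle+\frac q2V+\frac32Lq(q-1)\|b\|^2 .
$$

*Proof.* We replace the means by the random updates one at a time. Let $z_j=x+u_1+\dots+u_j+(q-j)b$. The point $y=z_{j-1}-b$ is independent of $(k_j,u_j)$, and $z_j=y+u_j$. Block smoothness, followed by the lower quadratic bound from $L$-smoothness, gives

$$
\mathbb E[\mathcal F(z_j)\mid y]\le\mathcal F(y)+\langle\nabla\mathcal F(y),b\rangle+\frac V2\le\mathcal F(z_{j-1})+\frac L2\|b\|^2+\frac V2 .
$$

For $q=1$ we have $y=x$, and the first inequality is the claim. For $q\ge2$, sum over $j$ and use

$$
\mathcal F(z_0)\le\mathcal F(x)+q\langle\nabla\mathcal F(x),b\rangle+\frac L2q^2\|b\|^2
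$$

together with $q^2+q\le3q(q-1)$. ∎

### A.2 Proof Details

We condition on $x^t$, prove a descent inequality for one round, and sum over rounds. Below, $G_k$ and $A_k$ are evaluated at $x^t$, and $\mathbb E_t$ is the conditional expectation.

**Cyclic Order.** The updates $u_j$ are conditionally independent. For $k=k_{t,j}$, put $b_j=\mathbb E_tu_j$ and

$$
Q_j=-\langle\nabla\mathcal F(x^t),b_j\rangle=\gamma R\langle G_k,A_kG_k\rangle .
$$

Lemma A.1 gives

$$
Q_j\ge\frac{\gamma R}{\kappa}\|G_k\|^2,\qquad \|b_j\|^2\le\gamma RQ_j,\qquad \mathbb E_t\|u_j\|^2\le2\gamma RQ_j+\frac{10\gamma^2R\xi^2}{N}.
$$

A block occurs at most $\lceil q/B\rceil\le1+(q-1)/B$ times in a round, and different blocks are orthogonal. Thus

$$
\mathbb E_t\Big\|\sum_ju_j\Big\|^2\le\Big\|\sum_jb_j\Big\|^2+\sum_j\mathbb E_t\|u_j\|^2
\le\gamma R\Big(3+\frac{q-1}B\Big)\sum_jQ_j+\frac{10q\gamma^2R\xi^2}{N}.
$$

Since $\Lambda=BL$, we have $L\gamma R\big(3+(q-1)/B\big)\le\eta K\le1$. Smoothness now yields

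$$
\mathbb E_t\mathcal F(x^{t+1})\le\mathcal F(x^t)-\frac{\gamma R}{2\kappa}\sum_j\|G_{k_{t,j}}\|^2+\frac{5qR\gamma^2L\xi^2}{N}.
$$

Take expectations, sum over $t$ and divide by $\gamma S/(2\kappa)$. This proves (a).

**Random Order.** The pairs $(k_{t,j},u_j)$ are conditionally i.i.d., and block $k$ of the mean update $b$ is $-\eta RA_kG_k$. Put

$$
Q=-\langle\nabla\mathcal F(x^t),b\rangle=\eta R\sum_k\langle G_k,A_kG_k\rangle .
$$

Then $Q\ge\eta R\|\nabla\mathcal F(x^t)\|^2/\kappa$ and $\|b\|^2\le\eta RQ$. The choice of probabilities ensures $L_k/p_k\le2\Lambda$ and $\sum_kL_k\xi_k^2/p_k\le2\Xi^2$. By Lemma A.1,

$$
V\le\eta^2\sum_k\frac{L_k}{p_k}\Big(2R^2\langle G_k,A_kG_k\rangle+\frac{10R\xi_k^2}{N}\Big)\le4\eta R\Lambda Q+\frac{20\eta^2R\,\Xi^2}{N}.
$$

Lemma A.2 therefore gives

$$
\begin{aligned}
\mathbb E_t\mathcal F(x^{t+1})&\le\mathcal F(x^t)-qQ\Big(1-\frac{\eta K}2\Big)+\frac{10qR\eta^2\Xi^2}{N}\\
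&\le\mathcal F(x^t)-\frac{\eta qR}{2\kappa}\|\nabla\mathcal F(x^t)\|^2+\frac{10qR\eta^2\Xi^2}{N}.
\end{aligned}
$$

Take expectations, sum over $t$ and divide by $\eta S/(2\kappa)$. This proves (b). ∎

**Proof of Corollary 4.4.** In the first term of Theorem 4.3(b), use $1/\eta\le K+\sqrt{10\,\Xi^2S/(N\Delta)}$. In the second, use $\eta\le\sqrt{N\Delta/(10\,\Xi^2S)}$. The square-root terms have total coefficient $4\sqrt{10}<13$. ∎

**Proof of Corollary 4.6.** The lower bounds are Theorem 4.5. When $\kappa=O(1)$, Corollary 4.4 and Proposition 3.1 give

$$
O\big(K\Delta/\tau^2+\Xi^2\Delta/(N\tau^4)\big)
$$

steps. Rounding $S$ up to a multiple of $qR$ is harmless, since $qR\le K/\min_kL_k=O(K\Delta/\tau^2)$. If $\epsilon\ge\delta$, then $\kappa\le2$, and we choose $R$ as follows.

- If $L\le\Lambda$, take $R=\lceil H/w\rceil$. Then $q\le w$ and $K\le4\Lambda+4D\Lambda/w+3D\bar L$.
- If $L>\Lambda$, take $R=H$. Then $q=1$ and $K\le4D\bar L$.

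For the unrestricted bound, take $w=B$ and use $\Lambda/B\le\bar L$. For the last claim, use $\kappa\le R$ and $K\le4R\Lambda+3DL$. ∎

## B Additional Theoretical Analysis

### B.1 Communication, Computation and Memory

We prove Proposition 3.1. Let $o_0,o_1,\dots,o_H$ be a path from the root $o_0$ to a deepest leaf. A round consists of ordinary steps, called *ticks*, and extra steps that only move stored updates along this path.

**Gathering.** Number the $qR$ gradient averages by $n=(j-1)R+r+1$. A client at depth $h$ handles average $n$ at tick $n+H-h$. It draws its block gradient at $x^t$, adds the messages its children sent at the previous tick, and sends the sum to its parent. Those messages also belong to average $n$. By induction on the tree, the root obtains the sum over all clients at tick $n+H$. Gathering takes $qR+H$ ticks.

**Storing.** The root has $u_j$ after tick $jR+H$. We then insert one extra step, in which the root sends $u_j$ to $o_1$ and every stored update moves one edge down the path. Partial sums stay in their buffers during this step. Since $q\le H$, no update leaves the path. Storing takes $q$ extra steps.

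**Broadcasting.** This phase has $q+H-1$ ticks. Before each of the first $q$ ticks, an extra step moves all stored updates one edge up, and the root adds the update it receives to its model. At each tick, the root sends this update, if there is one, to its children. Every other client forwards the update it received from its parent at the previous tick. Each client adds an update to its model when it arrives from the parent. The update released at tick $j$ reaches depth $h$ at tick $j+h-1$, so all clients finish with $x^{t+1}$.

**Totals.** The number of steps is

$$
(qR+H)+q+(q+H-1)+q\le6qR.
$$

In each step, a client calls its oracle at most once and sends at most one vector. Five buffers hold the fresh gradient, the incoming message, the outgoing message, a stored update and its replacement. The root needs three more, for $m$, $v$ and the running sum defining $u_j$. Block indices are regenerated from the seed.

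All messages in a round lie in its $q$ selected blocks. No operation creates a nonzero entry outside the supports of the vectors a client has received. ∎

### B.2 Proof of Proposition 4.7

We recall DECA's inner step. Each client updates its Adam moments with its gradient, moves by $-\gamma\hat m/(\sqrt{\hat v}+\epsilon)$, and averages with its neighbors. Let $h$ be the old iterate minus the new one, normalized to unit length. The client then replaces $m$ by $\beta_1m+(1-\beta_1)h$ and $v$ by $\beta_2v+(1-\beta_2)h\odot h$. Both moments are reset every $R$ steps.

Take $B=d=1$, $N=3$, $x^0=0$ and all mixing weights equal to $1/3$. For $\Gamma>0$, let

$$
f_1'(x)=f_2'(x)=\Gamma,\qquad f_3'(x)=-3\Gamma+\min\{\max\{x,0\},2\Gamma\}.
$$

Each $f_i$ is convex and $1$-smooth with a bounded gradient. The average $\mathcal F$ is minimized at $x=\Gamma$, and $\mathcal F'=-\Gamma/3$ on $(-\infty,0]$.

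The clients agree after every step. Suppose all earlier steps moved strictly left, so that $x\le0$ and every earlier $h$ equals $1$. At inner step $r$, a client whose gradient is $g$ then has

$$
\hat m=a_rg+a_r',\qquad \hat v=b_r^2g^2+b_r'.
$$

Here $a_r,b_r>0$ and $a_r',b_r'\ge0$ depend only on $r,\alpha_1,\alpha_2,\beta_1,\beta_2$. As $\Gamma\to\infty$, the sum of $\hat m/(\sqrt{\hat v}+\epsilon)$ over the three clients tends to $(1+1-1)a_r/b_r>0$.

Choose $\Gamma$ so that this sum is positive for all $r<R$. The current step then moves strictly left as well, whatever $\gamma$ is. By induction, $|\mathcal F'|=\Gamma/3$ at every iterate. ∎

## C Proof of Theorem 4.5

### C.1 Preliminary Lemmas

We take $x^0=0$ and use the chain of [17]. Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp\big(1-(2t-1)^{-2}\big)$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds$. For $y\in\mathbb R^n$, with $y_0=1$, define the *links* and their sum by

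$$
c_j(y)=\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j),\qquad C=\sum_{j=1}^nc_j .
$$

The following facts are proved in [17, Lemmas 2 and 3]; see also [18, Lemma 2].

- **(C1)** $C(0)-\inf C\le12n$, and $\|\nabla C(y)\|\le23\sqrt n$ for all $y$.
- **(C2)** If $|y_n|<1$, then some $j$ has $|y_j|<1$ and $|\partial_jC(y)|\ge1$.

The definition also gives:

- **(C3)** If $|y_{j-1}|\le1/2$, then $\nabla c_j(y)=0$.

Let $U\in\mathbb R^{d'\times n}$ have orthonormal columns $U_1,\dots,U_n$. Put $a=240\sqrt n$ and

$$
s(z)=\sqrt{1+\|z\|^2/a^2},\qquad \sigma(z)=\frac z{s(z)},\qquad \phi_U(z)=C\big(U^\top\sigma(z)\big)+\frac{a^2}5\big(s(z)-1\big).
$$

We call the last term the *regularizer*. We have $\|\sigma\|<a$, and the Jacobian of $\sigma$ is $J=(I-\sigma\sigma^\top/a^2)/s$, so $\|J\|\le1/s$. With $y=U^\top\sigma(z)$,

$$
\nabla\phi_U(z)=JU\nabla C(y)+\sigma/5. \tag{3}
$$

**Lemma C.1.** *There is a universal $\ell\ge1$ such that:*

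1. *The functions $C$ and $\phi_U$ have bounded, $\ell$-Lipschitz gradients, also after deleting any links or the regularizer. Moreover, $\|\nabla c_j\|^2\le\ell$.*
2. *$\phi_U(0)-\inf\phi_U\le12n$.*
3. *If $|\langle U_n,\sigma(z)\rangle|<1$, then $\|\nabla\phi_U(z)\|\ge1/2$.*

*Proof.* The functions $\Psi,\Phi$ and their first two derivatives are bounded. Any sum of links therefore has a tridiagonal Hessian with bounded entries and a gradient of norm $O(\sqrt n)$. Since $\|J\|\le1$ and $J$ is $O(1/a)$-Lipschitz, part 1 follows from the chain rule.

Part 2 follows from (C1), because the regularizer is nonnegative and vanishes at zero.

For part 3, first let $\|z\|\ge a/2$. Then $\|\sigma\|\ge a/\sqrt5$ and $\|J\|\le2/\sqrt5$, so (3) gives

$$
\|\nabla\phi_U\|\ge(48-46)\sqrt{n/5}>1/2 .
$$

If $\|z\|<a/2$, take $j$ from (C2). Then

$$
|\langle U_j,\nabla\phi_U\rangle|=\left|\frac{\partial_jC-y_j\langle\sigma,U\nabla C\rangle/a^2}{s}+\frac{y_j}5\right|\ge\frac2{\sqrt5}\Big(1-\frac{23}{480}\Big)-\frac15>\frac12 .\qquad∎
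$$

**Scaling.** For $\phi=\phi_U$ or $\phi=C$, define

$$
\phi^{\theta,\lambda}(x)=\frac{\ell\theta^2}{\lambda}\,\phi(z),\qquad z=\frac{\lambda x}{\ell\theta}.
$$

This function is $\lambda$-smooth, has gradient $\theta\nabla\phi(z)$, and has initial gap at most $12\ell n\theta^2/\lambda$. We describe queries in the variable $z$.

**Hidden columns.** We draw $U$ uniformly at random. Suppose $z$ is determined by some columns other than $U_j$ and by independent randomness. Conditionally on these, $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d'-n$. Markov's inequality gives

$$
\Pr\big(|\langle U_j,\sigma(z)\rangle|>1/2\big)\le\frac{4a^2}{d'-n}. \tag{4}
$$

Below, the number of such events is bounded independently of $d'$. For large $d'$, their union therefore has probability at most $1/8$. If an algorithm fails on average over $U$, it fails for some fixed $U$.

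### C.2 Proof Details

Assume $\tau^2\le\Delta L_{\min}/(768\ell)$, where $L_{\min}=\min_kL_k$. We prove each term of the lower bound separately. This suffices because the largest of three numbers is at least their average.

**Independent Chains.** Let $\pi$ be a probability vector on the blocks, and ignore blocks with $\pi_k=0$. Given $M>0$ and $\nu_k\in(0,1]$, set

$$
\theta_k^2=16\tau^2\pi_k,\qquad n_k=\lceil M\pi_k\nu_k\rceil,\qquad \mathcal F(x)=\sum_k\phi_{U^{(k)}}^{\theta_k,L_k}(x_k),
$$

where the $U^{(k)}$ are independent and have $n_k$ columns. This function meets the smoothness requirements.

For a query to block $k$, let $e$ be the largest $j\in\{0,\dots,n_k\}$ with $|y_j|>1/2$. The oracle draws $Z\sim\mathrm{Bernoulli}(\nu_k)$ and returns $\theta_k$ times (3), with $\nabla C$ replaced by

$$
\sum_{j\le e}\nabla c_j+\frac Z{\nu_k}\nabla c_{e+1},\qquad c_{n_k+1}:=0 .
$$

By (C3), this oracle is unbiased. Its variance is at most $\ell\theta_k^2(1-\nu_k)/\nu_k$.

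*Claim: any algorithm making at most $M/2$ such queries has $\mathbb E\|\nabla\mathcal F(\hat x)\|^2>\tau^2$.*

Order the queries by step and then by client. Let $\mu_k$ count the earlier queries to block $k$ with $Z=1$, capped at $n_k$. Consider an *ideal run* with the same randomness, in which the oracle computes $e$ using only indices $j\le\mu_k$.

An ideal answer uses only the first $\mu_k$ columns if $Z=0$, and at most one more if $Z=1$. We may therefore draw each column when the counter reaches it. Inequality (4) then applies to every query and every column not yet drawn in its block. It also applies to each block of the output.

With probability at least $7/8$, all these inner products are at most $1/2$ in absolute value. On this event the two definitions of $e$ agree, so the real and ideal runs coincide by induction. Lemma C.1 then gives

$$
\|\nabla\mathcal F(\hat x)\|^2\ge4\tau^2\sum_{k:\ \mu_k<n_k}\pi_k ,
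$$

where the counters take their final values.

Let $I_k$ be the number of queries to block $k$ in the ideal run. Each coin is independent of the decision to query, so $\Pr(\mu_k=n_k)\le\nu_k\mathbb EI_k/n_k$. Hence

$$
\mathbb E\sum_{k:\ \mu_k=n_k}\pi_k\le\frac1M\sum_k\mathbb EI_k\le\frac12 .
$$

It follows that $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\ge4\tau^2(1-\frac12-\frac18)>\tau^2$, proving the claim.

**Noise Term.** Suppose $\Xi>0$. Give every client $f_i=\mathcal F$, and choose

$$
\pi_k=\frac{\sqrt{L_k}\,\xi_k}{\Xi},\qquad \nu_k=\min\Big\{1,\frac{\ell\theta_k^2}{\xi_k^2}\Big\},\qquad M=\frac{\Xi^2\Delta}{6144\,\ell^2\tau^4}.
$$

The variance in block $k$ is at most $\xi_k^2$. Since $\pi_k^2/(L_k\xi_k^2)=\Xi^{-2}$, the initial gap is at most

$$
\sum_k\frac{12\ell\theta_k^2}{L_k}\Big(1+\frac{M\pi_k\ell\theta_k^2}{\xi_k^2}\Big)\le\frac{192\ell\tau^2}{L_{\min}}+\frac{3072\,\ell^2M\tau^4}{\Xi^2}\le\Delta .
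$$

The claim forces $NS>M/2$.

**Computation Term.** Give one client $N\mathcal F$ and all others the zero function. Choose

$$
\pi_k=L_k/\Lambda,\qquad \nu_k=1,\qquad M=\frac{\Lambda\Delta}{384\,\ell\tau^2}. \tag{5}
$$

The oracle is exact, and the initial gap is at most $192\ell\tau^2(B+M)/\Lambda\le\Delta$. Only one client's queries carry information, so the claim forces $S>M/2$.

**Network Term.** Let $n=\lfloor\bar L\Delta/(192\ell\tau^2)\rfloor$, which is at least $4$, and set

$$
\mathcal F(x)=\phi_U^{4\tau,\bar L}\Big(\sum_k\sqrt{L_k/\Lambda}\;x_k\Big).
$$

The inner linear map has orthonormal rows, so the composition preserves gradient norms. The function is $\bar L$-smooth, its block constants are at most $\bar LL_k/\Lambda\le L_k$, and its initial gap is at most $\Delta$.

Choose two clients at distance $D$. Give one the odd links and the regularizer, and give the other the even links, all multiplied by $N$. The remaining clients hold zero. All oracles are exact.

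Suppose $S\le(n-1)D$. In the ideal run, omit link $j$ from all answers before step $t_j=1+(j-1)D$. For $j\ge2$, column $U_{j-1}$ enters the answers only through links $j-1$ and $j$. Before step $t_j$, it can therefore enter only at the owner of link $j-1$, and no earlier than step $t_{j-1}$. It cannot affect a query by the other owner before step $t_{j-1}+D=t_j$.

Thus (4) applies to $U_{j-1}$ and every query made by the owner of link $j$ before step $t_j$. Since $S<t_n$, it also applies to $U_n$ and the output.

With probability at least $7/8$, all these inner products are at most $1/2$ in absolute value. By (C3), the omitted links then contribute nothing, so the real and ideal runs coincide. Lemma C.1 gives $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\ge\frac78\cdot4\tau^2>\tau^2$. Therefore

$$
S>(n-1)D\ge\frac{D\bar L\Delta}{384\,\ell\tau^2},
$$

which completes part (a).

**Width Term.** Take $\pi_k$ and $M$ from (5), and set

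$$
\theta_k^2=16\tau^2\pi_k,\qquad n_k=1+\lceil M\pi_k\rceil,\qquad \mathcal F(x)=\sum_kC^{\theta_k,L_k}(x_k).
$$

The chain in block $k$ uses its first $n_k$ coordinates. The initial gap is at most $192\ell\tau^2(2B+M)/\Lambda\le\Delta$. As above, split the odd and even links between two clients at distance $D$ and use exact oracles.

Fix a block. By (C3), a client that does not know coordinate $j$ can learn it from its oracle only if it owns link $j$. For $j\ge2$, it must also know coordinate $j-1$. After coordinate $j-1$ is first discovered, it must therefore cross at least $D$ edges before coordinate $j$ can be discovered. These crossings occur in distinct steps, and the block is in transit during each of them.

Discovering the last coordinate of block $k$ thus requires at least $(n_k-1)D\ge M\pi_kD$ steps with that block in transit. Summed over the blocks, at most $wS$ such steps are available.

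If $wS\le MD/2$, the blocks whose last coordinate remains unknown have total weight at least $1/2$. That coordinate is zero in the output, so (C2) gives $\|\nabla\mathcal F(\hat x)\|^2\ge8\tau^2$. Hence $S>MD/(2w)$, which proves part (b). ∎

**Remark C.2 (Individually smooth clients).** On a ring, replace the two distant clients by two opposite arcs of $\lceil N/4\rceil$ clients each. Their distance is at least $D/4$. Give each client in an arc its half of the links, multiplied by $N/\lceil N/4\rceil\le4$, and divide the smoothness parameters of the construction by four. Every $f_i$ is then $L$-smooth with a bounded gradient, and the network and width arguments hold with different universal constants. The noise instance already has identical $L$-smooth objectives and an oracle with bounded second moment.

In the uniform case, Corollary 4.6 therefore remains tight on rings for individually $L$-smooth objectives with bounded gradients, whenever $w=1$ or $B\le N$. In these cases the computation term is dominated by the width term or the network term.
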